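\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}
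\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\vol}{vol}

\title{Mistake and Manipulation Guarantees for Arbitrary Classifiers in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification of agents who pay a norm cost to move their features into the acceptance region, and whose true features are hidden from the learner. Finite mistake bounds for this model are known for linear classifiers. For general classes, the available bounds grow like $\sqrt T$ over $T$ rounds, or like the number of possible manipulations, which is exponential in the dimension even after discretization. We show that under any strictly convex norm, manipulation costs only a logarithmic factor. For any finite class $\cH$ of closed regions, a randomized algorithm makes $O(\log T\cdot(\log|\cH|+\OPT))$ mistakes, where $\OPT$ counts the margin violations of the best member of $\cH$. The constant does not depend on the dimension, the norm, the manipulation budget or the size of the margin. On bounded domains the dependence on $T$ can be removed, and at the price of a second logarithm $\log|\cH|$ can be replaced by a sequential fat-shattering dimension. When the benchmark classifier keeps agents truthful, the same bounds hold for the number of manipulations. We also prove that the factor $\log T$ is necessary up to $(\log\log T)^2$, and that neither randomization nor strict convexity can be dropped.
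\end{abstract}

\section{Introduction}

A classifier that decides who receives a loan, a job or a place at a university changes the behavior of the people it classifies. Applicants who know the rule and fall short of it will alter their features, provided the alteration costs less than acceptance is worth. The institution records the altered features and must learn its next rule from them.

\emph{Online strategic classification} models this loop. In each round the learner publishes a classifier, an agent responds at least cost, and the learner sees the response and the true label. The learner wants to make few mistakes, and to give few agents a reason to manipulate. For linear classifiers, both goals can be met under margin assumptions \citep{abbn,shen}. These results rest on a special property of hyperplanes: all agents who manipulate move in one known direction. Under a kernel classifier, a decision tree or a neural network, they move in many directions, and the arguments no longer apply.

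This paper asks how much manipulation costs the learner for a \emph{general} class of classifiers. When the possible manipulations form an arbitrary graph, it can raise the number of mistakes from $\log|\cH|$ to order $\min\{|\cH|,\sqrt T\}$ \citep{hms}. We show that for every strictly convex norm on $\R^d$, the increase is at most a factor of order $\log T$, and that this is nearly tight.

\subsection{Literature}

The game between the learner and the agents is due to \citet{hardt}. \citet{dong} and \citet{chen} bound the regret of online linear classification. \citet{abbn} introduce the strategic perceptron, which makes finitely many mistakes under $\ell_2$ and weighted $\ell_1$ costs, and \citet{balcan} give an active, noise-tolerant version. Our starting point is the work of \citet{shen}. They treat linear classifiers under norms that are strictly convex and have a strictly convex dual, and they bound manipulations as well as mistakes. We keep their model of the agent and remove the restriction to linear classifiers.

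General classes have been studied online mostly through manipulation graphs of maximum degree $\Delta$. \citet{aby} prove a mistake bound of $O(\Delta(\log|\cH|+\OPT))$, show that deterministic learners need $\Omega(\Delta)$ mistakes, and formalize the model of randomized learners used here. \citet{cohen} ask whether learnability implies strategic learnability. They and \citet{ayz} obtain $O(L\Delta\log\Delta)$ mistakes for classes of Littlestone dimension $L$. \citet{hms} give a randomized learner with regret $O(\sqrt{T\log|\cH|})$ on every graph, and prove that $\Omega(\min\{|\cH|,\sqrt T\})$ mistakes can be unavoidable even when $\OPT=0$. Under a norm cost $\Delta$ is infinite, and discretization leaves it exponential in $d$. To our knowledge, $\min\{|\cH|,\sqrt{T\log|\cH|}\}$ was therefore the best dimension-free bound for general classes, even for the Euclidean norm with $\OPT=0$. Other recent work on nonlinear classifiers with continuous features concerns the offline problem \citep{trachtenberg,geary,filmus}.

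We use several earlier ideas. \citet{sbm} study agents who move within metric balls of unknown radii. They order classifiers by their distance from the agent, and they publish unions of randomly drawn classifiers. Their logarithmic bounds require the true features to be observed. Our updates are multiplicative, as in \citet{lw}, and our rule for positive agents resembles the reweighting method of \citet{clarkson}. For infinite classes we adapt the version-space experts of \citet{littlestone} and \citet{bps}, and the minimax splitting step of \citet{cm}, which is related to \citet{hlm}. The main new ingredient is a rank test that learns from a manipulating negative agent without locating that agent.

\subsection{Outline and contributions}

Section~\ref{sec:setting} defines the problem, Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:theory} proves the following results.
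\begin{itemize}
\item For every finite class and every strictly convex norm, Algorithm~\ref{alg:finite} makes $O(\log T\cdot(\log|\cH|+\OPT))$ mistakes (Theorem~\ref{thm:main}). The classifiers may be arbitrary closed sets, and the margin $\gamma>0$ may be arbitrarily small. Against a truthful benchmark, the bound covers mistakes and manipulations together.
\item For features of norm at most $D$, the factor $\log T$ can be replaced by $d\log(2+D/\gamma)$. This gives finitely many mistakes and manipulations over an infinite horizon (Theorem~\ref{thm:finite}). For linear classes, the resulting bounds are polylogarithmic in the inverse margin (Corollary~\ref{cor:linear}).
\item For infinite classes, Algorithm~\ref{alg:infinite} replaces $\log|\cH|$ by a sequential fat-shattering dimension, at the price of one more logarithm (Theorem~\ref{thm:fat}). For kernel classifiers this matches the non-strategic perceptron bound up to logarithmic factors (Corollary~\ref{cor:kernel}).
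\item Deterministic learners can need $e^{\Omega(d)}$ mistakes under $\ell_2$, and all learners can need $\Omega(T^{1/4})$ mistakes under $\ell_\infty$ (Propositions~\ref{prop:det} and~\ref{prop:inf}). The factor $\log T$ in Theorem~\ref{thm:main} is optimal up to $(\log\log T)^2$, even for $\ell_2$ and i.i.d.\ agents (Theorem~\ref{thm:lower}).
\end{itemize}
These results concern the number of mistakes and manipulations, not running time. The algorithms need exact responses and a known cost. We have not optimized constants, and we report no experiments.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the cost norm, $\|\cdot\|_*$ for its dual, and $\dist(x,S)=\inf_{z\in S}\|x-z\|$. The standard basis vectors are $e_j$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $T\ge2$ and $0<\delta\le1/2$.

\section{Problem Setting}\label{sec:setting}

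An agent is a pair $(A,\ell)$ of true features $A\in\cA$ and a label $\ell\in\{\pm1\}$. Here $\cA$ is a known compact subset of $\{x\in\R^d:\|x\|\le D\}$, for instance the whole ball. We identify a classifier with the closed set $S\subseteq\R^d$ on which it predicts $+1$. The benchmark class $\cH$ is any family of nonempty closed sets.

\subsection{Manipulation and agent responses}

\begin{assumption}[Cost]\label{as:cost}
Moving from $A$ to $x$ costs $c\|x-A\|$, where $c>0$ and the norm are known. The norm is \emph{strictly convex}: nonzero vectors with $\|x+x'\|=\|x\|+\|x'\|$ are positive multiples of each other.
\end{assumption}

This covers all Mahalanobis norms and all weighted $\ell_p$-norms with $1<p<\infty$. It is in force for all our upper bounds.

An agent maximizes the predicted label minus the cost, so its budget is $\rho:=2/c$. If $0<\dist(A,S)\le\rho$, the agent \emph{manipulates}, and its response $r$ is a point of $S$ nearest to $A$, with ties broken arbitrarily. Otherwise $r=A$. Thus the agent is accepted exactly when $\dist(A,S)\le\rho$.

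\subsection{Margins and truthfulness}

Fix a margin parameter $\gamma>0$, which is an input to our algorithms. We treat two objectives at once, and call them modes.

\begin{definition}[Faults and fitting]
In \emph{accuracy mode}, a round is a \emph{fault} if the prediction is wrong. In \emph{truthful mode}, a round is a fault if the prediction is wrong or the agent manipulates. A classifier $h$ \emph{fits}
\begin{itemize}
\item the agent $(A,-1)$ if $\dist(A,h)\ge\rho+\gamma$;
\item the agent $(A,+1)$ if $\dist(A,h)\le\rho$ in accuracy mode, and if $A\in h$ in truthful mode.
\end{itemize}
\end{definition}

So $h$ fits an agent when publishing $h$ would cause no fault, with slack $\gamma$ for negative agents. The learner chooses the mode in advance, and all general guarantees below hold in both modes.

\subsection{Online strategic classification problem}

In round $t=1,2,\dots$:
\begin{enumerate}
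\item the learner chooses a distribution over classifiers;
\item an adversary, who knows this distribution and the whole past, chooses $(A_t,\ell_t)$;
\item the learner draws a classifier $S_t$ and publishes it;
\item the agent responds to $S_t$, and the learner observes only the response $r_t$ and the label $\ell_t$.
\end{enumerate}
This includes every fixed sequence of agents and every i.i.d.\ population. The agent sees the realized classifier before responding. We let $M_t$ be the number of faults in the first $t$ rounds, $Q_t(h)$ the number of agents in these rounds that $h$ does not fit, and $\OPT_t:=\min_{h\in\cH}Q_t(h)$.

\section{Algorithms}\label{sec:alg}

The difficult event is a negative agent who manipulates. The learner makes a mistake but does not see $A$, so it cannot tell which other classifiers would have made the same mistake. We first show that a small perturbation of the classifier reveals a ray containing $A$. We then show that the ray ranks the classifiers in a way that is valid wherever $A$ lies on it.

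Let $\cH$ be finite and let $\mu$ be a distribution on it. A \emph{copy} of $h\in\cH$ is a triple $R=(h,\zeta,\omega)$ with $\|\zeta\|\le\gamma/4$ and $\omega\in[0,1]$. We also write $R$ for the closed region $\{x:\dist(x-\zeta,h)\le\gamma/2\}$. The number $\omega$ serves only to break ties. Let $\nu_h$ be the law of a copy of $h$ with $\zeta$ and $\omega$ independent and uniform, and let $\nu:=\sum_h\mu(h)\nu_h$. Since $\dist(x,R)=\max\{0,\dist(x-\zeta,h)-\gamma/2\}$, we have $h\subseteq R$ and
\begin{equation}\label{eq:sandwich}
\dist(x,R)\ge\dist(x,h)-\tfrac{3\gamma}{4}\ \text{ for all }x,\qquad
\dist(x,R)\le\dist(x,h)-\tfrac{\gamma}{4}\ \text{ for }x\notin R.
\end{equation}

\begin{lemma}\label{lem:ray}
Fix $A$ and draw $R=(h,\zeta,\omega)$ from $\nu_h$. Then $\dist(A-\zeta,h)$ has no atom in $(0,\infty)$. Almost surely on the event $A\notin R$, the point $A$ has a unique nearest point $r$ in $R$, the point $r$ has a unique nearest point $p$ in $h+\zeta$, and
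\[
\|r-p\|=\gamma/2,\qquad A=r+\dist(A,R)\,u,\quad\text{where }u:=2(r-p)/\gamma .
\]
\end{lemma}

\begin{proof}
A Lipschitz function on $\R^d$ is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set \citep[Section~3.1]{eg}. We apply this to $\varphi=\dist(\cdot,h)$.

Suppose $\varphi$ has gradient $g$ at $x\notin h$. Then $\|g\|_*\le1$. If $q\in h$ is nearest to $x$, then $\varphi$ decreases at unit speed from $x$ to $q$, so the unit vector $v=(x-q)/\varphi(x)$ has $g^\top v=1$. Two such vectors satisfy $\|v+v'\|\ge2$, and so coincide by strict convexity. Hence $q$ is unique. Also $g\neq0$, so the positive level sets of $\varphi$ are null. Since $A-\zeta$ has a density, the first claim follows, and $A$ almost surely has a unique nearest point in $h+\zeta$.

Now let $A\notin R$, let $r\in R$ be nearest to $A$, and let $p\in h+\zeta$ be nearest to $r$. Then
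\[
\varphi(A-\zeta)\le\|A-p\|\le\|A-r\|+\|r-p\|\le\bigl(\varphi(A-\zeta)-\gamma/2\bigr)+\gamma/2 .
\]
Equality holds throughout. So $p$ is the unique point of $h+\zeta$ nearest to $A$, we have $\|r-p\|=\gamma/2$, and $A-r$ is a positive multiple of $r-p$. These facts determine $r$.
\end{proof}

Suppose the learner publishes a union $S=R_1\cup\dots\cup R_k$ of independent copies $R_i=(h_i,\zeta_i,\omega_i)$. By Lemma~\ref{lem:ray}, the following statements hold almost surely.
\begin{itemize}
\item The agent has manipulated if and only if $\min_i\dist(r-\zeta_i,h_i)=\gamma/2$.
\item In that case exactly one copy $R_j$ is nearest to $A$. We call it the \emph{winner}. It is the only copy that contains $r$.
\item The pair $(r,u)$ is a function of $A$ and $R_j$ alone, and the learner can compute it from the response.
\end{itemize}
The learner therefore knows that $A=r+\tau u$ for some $\tau\in(0,\rho]$, but it does not know $\tau$.

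Given a point $r$ and a unit vector $u$, define the \emph{entry time} and the \emph{rank} of a copy $R=(h,\zeta,\omega)$ by
\begin{align*}
\tau(R)&:=\inf\{\tau>0:\dist(r+\tau u,R)<\tau\}\in[0,\infty],\\
\rank(R)&:=\nu\{R':\tau(R')<\tau(R)\}+\omega\cdot\nu\{R':\tau(R')=\tau(R)\}.
\end{align*}

\begin{lemma}\label{lem:rank}
For fixed $(r,u)$ and $R\sim\nu$, the rank of $R$ is uniform on $[0,1]$. Let $A=r+\tau u$ with $\tau>0$, and let $\alpha:=\nu\{R':\dist(A,R')<\tau\}$. Then every copy with $\dist(A,R)<\tau$ has rank at most $\alpha$, and every other copy has rank at least $\alpha$.
\end{lemma}

\begin{proof}
The first claim is the probability integral transform with uniform tie-breaking. For the second, note that for any nonempty set $R$, the function
\begin{equation}\label{eq:mono}
\tau\mapsto\tau-\dist(r+\tau u,R)\quad\text{is continuous and nondecreasing,}
\end{equation}
because distances are $1$-Lipschitz. Hence $\dist(A,R)<\tau$ if and only if $\tau(R)<\tau$. The claim now follows from the definition of the rank.
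\end{proof}

\subsection{The rank test}

Algorithm~\ref{alg:round} plays one round and returns a multiplier $\Lambda(h)$ for every $h\in\cH$. It takes a finite set $Z\subset\R^d$ of \emph{checkpoints}, which is empty except in Theorem~\ref{thm:finite} and its applications. For $y\in Z$, let $\med(y)$ be a median of $\dist(y,h)$ under $h\sim\mu$.

\setcounter{algorithm}{-1}
\begin{algorithm}[ht]
\caption{One round.}\label{alg:round}
\begin{algorithmic}
\State Input: a distribution $\mu$ on $\cH$, an integer $k\ge10$, and checkpoints $Z$. Set $s:=1/(40k)$.
\State Step 1. Draw $R_1,\dots,R_k$ independently from $\nu$. Redraw all of them until $\min_i\dist(y,h_i)\le\med(y)$ for every $y\in Z$. Publish $S=R_1\cup\dots\cup R_k$.
\State Step 2. Receive $r$ and $\ell$. If the agent did not manipulate, set $\cC:=\{r\}$. Otherwise find the winner $R_j$ and the direction $u$, and set
\[\cC:=\{r+\tau u\in\cA:\ 0\le\tau\le\rho,\ \dist(r+\tau u,S)=\tau\}.\]
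\State Step 3. Return $\cC$ and $\Lambda$, where $\Lambda(h)=1$ unless one of the following rules applies.
\State (a) \emph{$\ell=+1$ and the round is a fault.} Let $\bar x$ be the point of $\cC$ farthest from $r$. Set $\Lambda(h)=1/2$ if $\dist(\bar x,h)\ge\dist(\bar x,S)$.
\State (b) \emph{$\ell=-1$ and the agent did not manipulate.} Set $\Lambda(h)=1/2$ if $h$ does not fit $(r,-1)$.
\State (c) \emph{$\ell=-1$ and the agent manipulated.} Declare a \emph{hit} if $\rank(R_i)<2s$ for some $i\ne j$. With $g(h):=\nu_h\{R:\rank(R)<s\}$, set
\[\Lambda(h)=1+g(h)\ \text{ after a hit},\qquad\Lambda(h)=1-g(h)/200\ \text{ otherwise}.\]
\end{algorithmic}
\end{algorithm}

The set $\cC$ is compact and contains $A$. Rule (c) is the rank test, and the idea behind it is as follows. The copies nearer to $A$ than the winner form an initial segment of the ranking, of unknown mass $\alpha$. None of them is a copy of a classifier that fits the agent. So a fitting classifier is affected only when $\alpha<s$, and in that case a hit has probability of order $ks$. Over the whole draw, however, a hit needs two unlikely events, namely $\alpha<2s$ and a second copy of small rank. Its probability is then only of order $(ks)^2$. The penalty $1/200$ is chosen between these two scales, so that the total weight tends to fall while the weight of a fitting classifier does not.

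\subsection{Finite classes}

Algorithm~\ref{alg:finite} applies these multipliers to a weight on each classifier.

\begin{algorithm}[ht]
\caption{Multiplicative weights with the rank test.}\label{alg:finite}
\begin{algorithmic}
\State Input: a finite class $\cH$, an integer $k$, and checkpoints $Z$. Set $w_0(h)=1$ for all $h$.
\For{$t=1,2,\dots$}
\State Run Algorithm~\ref{alg:round} with $\mu\propto w_{t-1}$ to obtain $\Lambda_t$, and set $w_t(h)=w_{t-1}(h)\Lambda_t(h)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Infinite classes}

We measure the complexity of an infinite class through real-valued scores.

\begin{assumption}[Scores]\label{as:score}
Each $h\in\cH$ has a $1$-Lipschitz \emph{score} $f_h:\cA\to\R$ such that $h$ fits every agent $(A,\ell)$ with $\ell f_h(A)\ge\gamma$.
\end{assumption}

In accuracy mode one can always take $f_h=\rho-\dist(\cdot,h)$, but other scores may be simpler.

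For $V\subseteq\cH$, define $\fat(V)$ recursively. The empty set has value $-1$, and every other set has value at least $0$. For $n\ge0$, we have $\fat(V)\ge n+1$ if and only if there are $x\in\cA$ and $a\in\R$ for which both $\{h\in V:f_h(x)\le a\}$ and $\{h\in V:f_h(x)\ge a+\gamma/4\}$ have value at least $n$. This is the \emph{sequential fat-shattering dimension} at scale $\gamma/4$. Its finiteness at all scales characterizes non-strategic online learnability of bounded real-valued classes \citep{rst}.

The scores, clipped to $[-2\gamma,2\gamma]$, form a totally bounded family by the Arzel\`a--Ascoli theorem. Fix a finite $\cH_0\subseteq\cH$ whose clipped scores approximate all clipped scores within $\gamma/4$ on $\cA$. The size of $\cH_0$ will not enter the bound. For nonempty $V\subseteq\cH_0$ and $e=(x,\ell)\in\cA\times\{\pm1\}$, let
\[
V^+(e):=\{h\in V:\ell f_h(x)\ge3\gamma/2\},\qquad V^-(e):=\{h\in V:\ell f_h(x)\le5\gamma/4\}.
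\]
We say that $V$ \emph{endorses} $e$ if $\fat(V^+(e))=\fat(V)$. In that case $\fat(V^-(e))<\fat(V)$, by the definition of $\fat$.

We call $V$ \emph{regular} if some distribution $\mu_V$ on $V$ has $\mu_V(V^-(e))\le1/T$ for every endorsed $e$. There are only finitely many sets $V^-(e)$. So if $V$ is not regular, the minimax theorem gives a distribution $P_V$ on finitely many endorsed $e$ such that
\begin{equation}\label{eq:split}
P_V\{e:h\in V^-(e)\}\ge1/T\qquad\text{for every }h\in V .
\end{equation}
We may assume that $V^-(e)\neq\emptyset$ on the support of $P_V$.

\begin{algorithm}[ht]
\caption{The rank test with weights on subclasses.}\label{alg:infinite}
\begin{algorithmic}
\State Set $k=10+\lceil\log_2T\rceil$ and $N=\lceil4\rho/\gamma\rceil$. Give weight $w(\cH_0)=1$ to $\cH_0$, and weight $0$ to its other nonempty subsets.
\For{$t=1,\dots,T$}
\State Step 1. While some non-regular $V$ has positive weight, take one with the largest $\fat(V)$ and distribute its weight among the sets $V^-(e)$ according to $P_V$.
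\State Step 2. Run Algorithm~\ref{alg:round} on $\cH_0$ with $Z=\emptyset$ and $\mu\propto\sum_Vw(V)\mu_V$. Multiply each $w(V)$ by $\Lambda_V:=\sum_h\mu_V(h)\Lambda(h)$.
\State Step 3. Choose $x_1,\dots,x_N\in\cC$ so that each point of $\cC$ is within $\gamma/4$ of one of them. Simultaneously for all $V$ and all $n\in[N]$, move a fraction $1/(2TN)$ of $w(V)$ to $V^+(x_n,\ell_t)$. Discard this fraction if that set is empty.
\EndFor
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm~\ref{alg:infinite} terminates because weight moves only to sets of smaller dimension. The points in Step 3, which need not be distinct, exist because $\cC$ lies in a segment of length $\rho$.

\section{Theoretical Guarantees}\label{sec:theory}

Table~\ref{tab} compares our guarantees with earlier ones when some classifier fits every agent. All of our upper bounds follow from one proposition about a single round.

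\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Result & Order of the mistake bound & Bounds manipulations\\
\midrule
\citet{aby} & $\Delta\log|\cH|$ & no\\
\citet{hms} & $\sqrt{T\log|\cH|}$ & no\\
\midrule
Theorem~\ref{thm:main} & $\log T\cdot\log|\cH|$ & in truthful mode\\
Theorem~\ref{thm:finite} & $d\log(2+D/\gamma)\cdot\log|\cH|$ & in truthful mode\\
Theorem~\ref{thm:fat} & $\log T\cdot\fat(\cH)\log(T+T\rho/\gamma)$ & in truthful mode\\
\bottomrule
\end{tabular}
\caption{Guarantees for general classes. The first two rows hold on arbitrary manipulation graphs, and the last three under Assumption~\ref{as:cost}. The last row assumes a score margin of $2\gamma$.}\label{tab}
\end{table}

\subsection{Preliminaries}

\begin{proposition}\label{prop:round}
Fix $\mu$, $k\ge10$ and an agent $(A,\ell)$, and run Algorithm~\ref{alg:round}. Suppose that one of the following holds:
\begin{itemize}
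\item $Z=\emptyset$, in which case we set $\theta:=2^{-k}$;
\item $|Z|\le2^{k-10}$ and every point of $\cA$ is within $\gamma/8$ of $Z$, in which case we set $\theta:=0$.
\end{itemize}
Let $F$ be the indicator of a fault, $\bar\Lambda:=\sum_h\mu(h)\Lambda(h)$ and $\kappa:=1/(40000k)$. Then $1/2\le\Lambda\le2$, and
\begin{enumerate}
\item[(i)] $\E[1/\Lambda(h)]\le1$ for every $h\in\cH$ that fits the agent;
\item[(ii)] $\E[\bar\Lambda\,(1+\kappa)^F]\le1+\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bounds on $\Lambda$ are immediate. We treat the two labels separately.

\emph{Positive agents, claim (i).} Only a fault changes the multipliers, so suppose that one occurs, and let $h$ fit. If the agent did not manipulate, it was rejected. Then $\bar x=A$ and $\dist(A,h)\le\rho<\dist(A,S)$. If it manipulated, we are in truthful mode, so $A\in h$. Write $A=r+\tau u$ and $\bar x=r+\bar\tau u$, with $0<\tau\le\bar\tau$. Then $\dist(\bar x,h)\le\bar\tau-\tau<\bar\tau=\dist(\bar x,S)$. In both cases $\Lambda(h)=1$.

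\emph{Positive agents, claim (ii).} Call the round \emph{exceptional} if it is a fault and the set
\[U:=\{h:\dist(\bar x,h)<\dist(\bar x,S)\}\]
has $\mu(U)>1/2$. After any other fault $\bar\Lambda\le3/4$. So $\bar\Lambda(1+\kappa)^F$ is at most $1+\kappa$ in an exceptional round, and at most $1$ otherwise.

Suppose first that $Z\neq\emptyset$. After a fault we have $\bar x\in\cA\setminus S$. Take $y\in Z$ within $\gamma/8$ of $\bar x$, and $i$ with $\dist(y,h_i)\le\med(y)$. By \eqref{eq:sandwich},
\[\dist(\bar x,S)\le\dist(\bar x,h_i)-\gamma/4\le\med(y)-\gamma/8 .\]
Hence no $h$ with $\dist(y,h)\ge\med(y)$ belongs to $U$, and the round is not exceptional.

Suppose next that $Z=\emptyset$. The set $U$ contains none of $h_1,\dots,h_k$, since each is a subset of $S$. Consider any fixed chain of subsets of $\cH$. The probability that $n$ independent draws from $\mu$ all miss some member of mass above $1/2$ is at most $2^{-n}$, because they must all miss the smallest such member. Without manipulation, $U$ lies in the fixed chain $\{h:\dist(A,h)<\tau\}$, $\tau>0$. With manipulation and winner $R_j$, it lies in the family $\{h:\dist(r+\tau u,h)<\tau\}$, $\tau>0$. This family is a chain by \eqref{eq:mono}, and it depends only on $R_j$. So the round is exceptional with probability at most $2^{-k}+k2^{-(k-1)}$. Since $\kappa(2k+1)\le1$, claim (ii) follows.

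\emph{Negative agents, notation.} In either mode, a fault occurs exactly when the agent is accepted. Let $\tP$ and $\tE$ refer to $k$ independent copies, and let $\cE$ be the event that they pass the test in Step 1. The algorithm draws from $\tP(\cdot\mid\cE)$. Each draw meets the condition at a given checkpoint with probability at least $1/2$, so
\begin{equation}\label{eq:cover}
\tP(\cE^c\mid R_j)\le|Z|\,2^{-(k-1)}\le2^{-9}.
\end{equation}
Call $R_j$ \emph{active} if $0<\dist(A,R_j)\le\rho$. By Lemma~\ref{lem:ray}, an active copy determines a ray through $A$, whether or not it wins. Let $\rank_j$ be the rank for that ray, and let
\[\alpha_j:=\nu\{R:\dist(A,R)<\dist(A,R_j)\}.\]
Under $\tP$ and given $R_j$, the numbers $\rank_j(R_i)$, $i\ne j$, are independent and uniform on $[0,1]$. Let $\cW_j$ be the event that the agent manipulates and $R_j$ wins. It implies that $R_j$ is active.

\emph{Negative agents, claim (i).} Let $h$ fit. Without manipulation $\Lambda(h)=1$. So fix an active $R_j$ and let $g:=\nu_h\{R:\rank_j(R)<s\}$. By \eqref{eq:sandwich}, every copy of $h$ is farther than $\rho$ from $A$. By Lemma~\ref{lem:rank}, its rank is therefore at least $\alpha_j$. Thus $g=0$ unless $\alpha_j<s$.

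Suppose $\alpha_j<s$. Consider the event that one of the other copies has rank in $[s,2s)$ and the remaining $k-2$ have rank at least $2s$. Its probability is
\[(k-1)s(1-2s)^{k-2}\ge\tfrac{9}{400}\cdot\tfrac{19}{20}>0.021 .\]
On this event, Lemma~\ref{lem:rank} shows that no other copy is nearer to $A$ than $R_j$. So almost surely $\cW_j$ occurs, with a hit. With \eqref{eq:cover} we obtain $\tP(\cW_j\cap\cE\cap\text{hit}\mid R_j)>0.019$. For $g\in[0,1]$ we have $1/(1+g)\le1-g/2$ and $1/(1-g/200)\le1+g/199$. Therefore, for every active $R_j$,
\[
\tE\bigl[(1/\Lambda(h)-1)\one_{\cW_j\cap\cE}\bigm|R_j\bigr]\le g\Bigl(\frac1{199}-\frac{0.019}{2}\Bigr)\le0 .
\]
Averaging over $R_j$, summing over $j$ and dividing by $\tP(\cE)$ gives (i).

\emph{Negative agents, claim (ii).} Let $a:=\nu\{R:\dist(A,R)\le\rho\}$ and $b:=\min\{a,s\}$. Then
\begin{equation}\label{eq:fault}
\tP(F=1)\le\min\{1,ka\}\le40kb .
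\end{equation}
By \eqref{eq:sandwich}, the classifiers that do not fit have mass at least $a$. So rule (b) gives $\bar\Lambda\le1-a/2$. In rule (c) we have $\sum_h\mu(h)g(h)=s$, because ranks are uniform. So $\bar\Lambda$ equals $1+s$ after a hit and $1-s/200$ otherwise. In all cases,
\begin{equation}\label{eq:drift}
\bar\Lambda-1\le-\frac b{200}+\frac{201}{200}\,s\,\one_{\text{hit}} .
\end{equation}
The distribution function of $\dist(A,R)$ is continuous on $(0,\infty)$ by Lemma~\ref{lem:ray}. For an active copy, $\alpha_j$ is the value of this function at $\dist(A,R_j)$. Hence
\[\tP(R_j\text{ is active and }\alpha_j<2s)\le\min\{a,2s\}\le2b .\]
On $\cW_j$, all other copies have rank at least $\alpha_j$, so a hit forces $\alpha_j<2s$. Given $R_j$, some other copy has rank below $2s$ with probability at most $2ks=1/20$. Summing over $j$ gives $\tP(\text{hit})\le kb/10$. Now \eqref{eq:cover}--\eqref{eq:drift} yield
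\[
\tE[(\bar\Lambda-1)\one_\cE]\le-\frac{(1-2^{-9})\,b}{200}+\frac{201}{200}\cdot\frac b{400}\le-\frac b{500}\le-2\kappa\,\tP(\{F=1\}\cap\cE).
\]
Dividing by $\tP(\cE)$ gives $\E[\bar\Lambda+2\kappa F]\le1$. Finally, $\bar\Lambda(1+\kappa)^F\le\bar\Lambda+2\kappa F$ because $\bar\Lambda\le2$.
\end{proof}

We will also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$.

\subsection{Guarantees for Algorithm~\ref{alg:finite}}

\begin{theorem}\label{thm:main}
Let $\cH$ be finite. Run Algorithm~\ref{alg:finite} with $Z=\emptyset$ and $k=10+\lceil\log_2T\rceil$. Against any adversary, with probability at least $1-\delta$,
\[M_T=O\Bigl(\log T\cdot\bigl(\log(|\cH|/\delta)+\OPT_T\bigr)\Bigr).\]
\end{theorem}

\begin{theorem}\label{thm:finite}
Let $\cH$ be finite. Run Algorithm~\ref{alg:finite} with $Z$ a maximal $\gamma/8$-separated subset of $\cA$ and $k=10+\lceil\log_2|Z|\rceil$. Against any adversary, with probability at least $1-\delta$,
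\[M_t=O\Bigl(d\log(2+D/\gamma)\cdot\bigl(\log(|\cH|/\delta)+\OPT_t\bigr)\Bigr)\qquad\text{for all }t\ge1 .\]
In particular, if some $h\in\cH$ fits every agent, then there are almost surely finitely many faults.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}]
Let $W_t:=|\cH|^{-1}\sum_hw_t(h)$, so that $W_t=W_{t-1}\bar\Lambda_t$. We apply Proposition~\ref{prop:round} conditionally on the past and on the current agent. By claim (ii),
\begin{equation}\label{eq:super}
W_t\,(1+\kappa)^{M_t}(1+\theta)^{-t}
\end{equation}
is a supermartingale. By claim (i) and $\Lambda\ge1/2$, so is
\[\frac1{|\cH|}\sum_{h}\frac{2^{-Q_t(h)}}{w_t(h)} .\]
Both start at $1$. With probability at least $1-\delta$, neither ever exceeds $2/\delta$. In that case, for all $t$ and $h$,
\[
\frac{\delta\,2^{-Q_t(h)}}{2|\cH|^2}\le\frac{w_t(h)}{|\cH|}\le W_t\le\frac{2(1+\theta)^t}{\delta\,(1+\kappa)^{M_t}} .
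\]
Taking logarithms gives $M_t\le(2/\kappa)\bigl(\theta t+2\ln(2|\cH|/\delta)+\OPT_t\bigr)$. In Theorem~\ref{thm:main} we have $\theta T\le1$. In Theorem~\ref{thm:finite} we have $\theta=0$, and $|Z|\le(1+16D/\gamma)^d$ by comparing volumes.
\end{proof}

Theorem~\ref{thm:finite} applies to parametric classes after discretizing the parameters. We carry this out for the linear model of \citet{shen}.

\begin{corollary}\label{cor:linear}
Suppose every agent satisfies $\ell(y_*^\top A+b_*)\ge d_*$, where $\|y_*\|_*=1$, $|b_*|\le D$, and $d_*>0$ is known. There is a learner that, with probability at least $1-\delta$, makes
\[O\Bigl(d\log(2+D/\gamma)\cdot\bigl(d\log(2+D/\gamma)+\log(1/\delta)\bigr)\Bigr)\]
mistakes over an infinite horizon, where $\gamma=d_*/2$. If $d_*>1/c$, there is a learner for which the same bound, with $\gamma=d_*-1/c$, holds for mistakes and manipulations together.
\end{corollary}

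\begin{proof}
For $\varepsilon>0$, there is a set of at most $(1+4D/\varepsilon)^{d+1}$ pairs $(y,b)$ with $\|y\|_*=1$ whose affine functions approximate every admissible $y_*^\top x+b_*$ within $\varepsilon$ on $\cA$. Let $\cH$ consist of the corresponding halfspaces $\{x:y^\top x+b\ge a\}$. The distance from $A$ to such a halfspace is $\max\{0,a-y^\top A-b\}$.

In accuracy mode take $\varepsilon=\gamma$ and $a=\rho$. The halfspace approximating $(y_*,b_*)$ then fits every agent. In truthful mode take $\varepsilon=\gamma/2$ and $a=d_*-\varepsilon$. That halfspace then contains all positive agents, and is at distance at least $2d_*-2\varepsilon=\rho+\gamma$ from all negative ones. Apply Theorem~\ref{thm:finite}.
\end{proof}

\begin{remark}
The manipulation bound of \citet{shen} requires $d_*>2/c$. The threshold $1/c$ above cannot be lowered, because a halfspace that is correct and keeps all agents truthful leaves a gap of $2/c$ between the two labels. For $\ell_2$, their mistake bound grows like $d_*^{-2}\log(1/d_*)$ as $d_*\to0$, while ours grows like $\log^2(1/d_*)$. On the other hand, their algorithm is deterministic, publishes single halfspaces, does not need to know $d_*$, and has a dimension-free bound.
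\end{remark}

\subsection{Guarantees for Algorithm~\ref{alg:infinite}}

\begin{theorem}\label{thm:fat}
Suppose Assumption~\ref{as:score} holds and $L:=\fat(\cH)<\infty$. Fix $h\in\cH$, and let $Q'_t$ be the number of agents in the first $t$ rounds with $\ell f_h(A)<2\gamma$. Against any adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:infinite} has
\[M_T=O\Bigl(\log T\cdot\bigl(L\log(T+T\rho/\gamma)+\log(1/\delta)+Q'_T\bigr)\Bigr).\]
\end{theorem}

\begin{proof}
Let $W_t$ be the total weight after round $t$. Step 1 preserves it, Step 2 multiplies it by $\bar\Lambda_t$, and Step 3 does not increase it. So \eqref{eq:super} is again a supermartingale that starts at $1$, and it remains to bound $W_T$ from below.

Let $h_*\in\cH_0$ approximate $h$, so that $\ell f_h(A)\ge2\gamma$ implies $\ell f_{h_*}(A)\ge7\gamma/4$. Put $\beta:=1/(4TN)$, and let $G_t$ be the value after round $t$ of
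\[G:=\sum_{V\ni h_*}w(V)\,\beta^{\fat(V)} .\]
Then $G_0\ge\beta^L$ and $G_t\le W_t$. Step 1 does not decrease $G$. Indeed, by \eqref{eq:split}, a set $V\ni h_*$ that is split passes a fraction at least $1/T\ge\beta$ of its weight to sets that contain $h_*$ and have smaller dimension.

Now take $V\ni h_*$ with positive weight after Step 1. Let $m_V$ be the factor by which Steps 2 and 3 multiply the contribution of this weight to $G$, counting the parts that move to other sets. Since $V$ keeps a fraction $1-1/(2T)$ in Step 3,
\[1/m_V\le(1+1/T)/\Lambda_V\le2(1+1/T).\]
Suppose the current agent has $\ell f_h(A)\ge2\gamma$, and let $B:=\{h'\in V:\ell f_{h'}(A)<\gamma\}$. There are two cases, and which one holds does not depend on the current draw.
\begin{itemize}
\item Suppose $\mu_V(B)\le1/T$. Every member of $V\setminus B$ fits the agent. By convexity and Proposition~\ref{prop:round}, $\E[1/\Lambda_V]\le\sum_{h'}\mu_V(h')\E[1/\Lambda(h')]\le1+1/T$.
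\item Suppose $\mu_V(B)>1/T$. Since $A\in\cC$, some $x_n$ is within $\gamma/4$ of $A$. Let $e=(x_n,\ell)$. Then $B\subseteq V^-(e)$, so the regular set $V$ does not endorse $e$. That is, $\fat(V^+(e))<\fat(V)$. Also $h_*\in V^+(e)$. Hence $m_V\ge\Lambda_V/(2TN\beta)=2\Lambda_V\ge1$.
\end{itemize}
In both cases $\E[1/m_V]\le(1+1/T)^2$.

The ratio $G_t/G_{t-1}$ is at least a convex combination of the $m_V$, with coefficients fixed before the draw. By convexity of $x\mapsto1/x$, the process
\[2^{-Q'_t}\,(1+1/T)^{-2t}\,G_0/G_t\]
is a supermartingale. With probability at least $1-\delta$, neither it nor \eqref{eq:super} exceeds $2/\delta$. Then
\[\tfrac12\,\delta\,e^{-2}\beta^L2^{-Q'_T}\le G_T\le W_T\le(2e/\delta)(1+\kappa)^{-M_T},\]
and taking logarithms completes the proof.
\end{proof}

\begin{corollary}\label{cor:kernel}
Suppose Assumption~\ref{as:score} holds, and the scores have norm at most $B$ in the reproducing kernel Hilbert space of a kernel with $K(x,x)\le1$ on $\cA$. Then the bound of Theorem~\ref{thm:fat} holds with $L$ replaced by $64B^2/\gamma^2$.
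\end{corollary}

\begin{proof}
If $\fat(\cH)\ge n$, the recursive definition gives a binary tree of depth $n$ whose nodes are pairs $(x,a)$. Follow a path given by independent uniform signs $\epsilon_1,\dots,\epsilon_n$. Some score $f$ has $\epsilon_i(f(x_i)-a_i-\gamma/8)\ge\gamma/8$ for all $i$. Each $(x_i,a_i)$ depends only on earlier signs, so summing and taking expectations gives
\[n\gamma/8\le B\,\E\Bigl\|\sum_i\epsilon_iK(x_i,\cdot)\Bigr\|_K\le B\sqrt n .\qedhere\]
\end{proof}

\subsection{Necessity of the assumptions and of the logarithmic factor}

All results in this section concern mistakes, and the learner may publish any closed set. In each instance some member of $\cH$ fits every agent in accuracy mode, and agents choose the lexicographically smallest nearest point.

We begin with randomization. The next construction is a Euclidean version of the star graph of \citet{aby}. On this instance, Theorem~\ref{thm:finite} gives $O(d^2)$ mistakes for fixed $\delta$.

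\begin{proposition}\label{prop:det}
For the $\ell_2$-norm with $\rho=D=1$ and $\gamma=1/10$, there is a class of $n=\lfloor e^{d/1600}\rfloor$ classifiers on which every deterministic learner can be forced to make $\lfloor(n-1)/9\rfloor$ mistakes.
\end{proposition}

\begin{proof}
By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_n$ with pairwise inner products at most $1/20$. Let $\cH$ consist of the singletons $\{v_i\}$.

If the learner's region misses the closed unit ball, send $(0,+1)$. This agent is rejected, and every classifier in $\cH$ fits it. Otherwise the region is within distance $1$ of some unit vector $A$, and we send $(A,-1)$, which is accepted. If $\{v_i\}$ does not fit this agent, then $v_i^\top A>0.395$. If this happens for $q$ indices, summing the corresponding vectors gives $(0.395q)^2\le q+q^2/20$, so $q\le9$. Every round is thus a mistake, and after $\lfloor(n-1)/9\rfloor$ rounds some classifier still fits all agents.
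\end{proof}

The other two lower bounds use a standard change of measure. For a distribution $P$ of agents, let $P^S$ be the law of the observation $(r,\ell)$ when $S$ is published.

\begin{lemma}\label{lem:hide}
Let $P_0,P_1,\dots,P_n$ be distributions of agents, and let $m$ be a positive integer. Let $\pi(S)$ be the probability that $S$ misclassifies an agent drawn from $P_0$, and let $H_i(S):=\int(\sqrt{dP_i^S}-\sqrt{dP_0^S})^2$. Suppose that for every $S$,
\[\pi(S)\ge\frac{4m}T\qquad\text{and}\qquad\frac1n\sum_{i=1}^nH_i(S)\le\frac{\pi(S)}{100m}.\]
Then for every learner there is $i\in[n]$ such that, on $T$ i.i.d.\ agents from $P_i$, the learner makes at least $m$ mistakes with probability at least $1/25$.
\end{lemma}

\begin{proof}
Run the learner on agents from $P_0$. Let $\sigma$ be the smaller of $T$ and the round of the $m$-th mistake. All sums and products below are over $t\le\sigma$. We have $\E\sum\pi(S_t)\le m$. Hence $\E\sigma\le T/4$, so $m$ mistakes occur by round $\sigma$ with probability at least $3/4$. Moreover, some $i$ has $\E\sum H_i(S_t)\le1/100$.

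Let $X_t$ be the density of the absolutely continuous part of $P_i^{S_t}$ with respect to $P_0^{S_t}$, evaluated at the $t$-th observation. Let $Y_t:=1-\sqrt{X_t}$. Given the past and $S_t$, the mean of $Y_t$ is $H_i(S_t)/2$ and its second moment is at most $H_i(S_t)$. So $\E\sum Y_t^2\le1/100$. Separating the martingale part also gives $\E|\sum Y_t|\le1/10+1/200$.

By Markov's inequality, with probability at least $3/4-0.04-0.105>1/2$, there are $m$ mistakes, $\sum Y_t^2\le1/4$ and $\sum Y_t\le1$. Since $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we have $\prod X_t\ge e^{-5/2}$ on this event. The event is determined by the learner's randomness and its observations up to round $\sigma$. So its probability under $P_i$ is at least $e^{-5/2}/2>1/25$.
\end{proof}

The next construction adapts the hidden-index graph of \citet{hms} to a norm that is not strictly convex.

\begin{proposition}\label{prop:inf}
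Let $m\ge1$, $n=200m$ and $T=n^4/25$. For the $\ell_\infty$-norm on $\R^{n+1}$ with $\rho=1$ and $\gamma=1/5$, there is a class of $n$ classifiers with the following property. For every learner there is an i.i.d.\ population, fitted by a member of the class, on which it makes at least $m$ mistakes in $T$ rounds with probability at least $1/25$.
\end{proposition}

\begin{proof}
Index the coordinates by $0,\dots,n$, and let $h_i=\{e_0+e_i\}$ for $i\in[n]$. Every $h_i$ fits the following \emph{common} agents, where $j\ne l$ range over $[n]$:
\[(0,+1),\qquad(-\tfrac15e_0,-1),\qquad(-\tfrac32e_j,-1),\qquad(\tfrac32(e_j+e_l),-1).\]
There are at most $n^2$ of them. In addition, $h_i$ fits $(a_i,-1)$, where $a_i:=-e_i/5$. Put $a_0:=0$ and $p:=1/(2n^3)=4m/T$. For $0\le i\le n$, let $P_i$ produce $(a_i,-1)$ with probability $p$, and a uniform common agent otherwise. Note that $H_i(S)\le2p$ for every $S$.

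If $S$ misclassifies a common agent, then $\pi(S)\ge1/(2n^2)=200mp$, and both conditions of Lemma~\ref{lem:hide} hold.

Otherwise, consider $z\in S$ with $\|z\|_\infty\le1$. Since the negative common agents are rejected, we have $z_0>4/5$, we have $z_j>-1/2$ for all $j\in[n]$, and $z_j\ge1/2$ for at most one $j\in[n]$. Any $z\in S$ within distance $1$ of $a_i$ also has $\|z\|_\infty\le1$, since otherwise $-\frac32e_i$ would be accepted. For all these points, $\|z-a_i\|_\infty\ge\|z\|_\infty$, with equality when $z_i<1/2$.

Let $z^*$ be the response of the agent at $0$. If $z_i^*<1/2$, then the points of $S$ nearest to $a_i$ include $z^*$, and all of them are nearest to $0$. So $a_i$ also responds with $z^*$. Thus $H_i(S)=0$ for all but at most one $i$. Since $\pi(S)=p$ and $2p/n=p/(100m)$, the conditions of Lemma~\ref{lem:hide} hold again.
\end{proof}

Finally, we show that the factor $\log T$ in Theorem~\ref{thm:main} cannot be substantially improved.

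\begin{theorem}\label{thm:lower}
For every $m\ge2$ there is an instance with the $\ell_2$-norm, $|\cH|=O(m^2)$ and $\log T=\Theta(m\log m)$ that has the following property. For every learner there is an i.i.d.\ population, fitted by a member of $\cH$, on which it makes at least $m$ mistakes in $T$ rounds with probability at least $1/25$. Here
\[m=\Omega\Bigl(\frac{\log T\cdot\log|\cH|}{(\log\log T)^2}\Bigr).\]
\end{theorem}

If the true features were revealed after each round, publishing a uniformly random consistent classifier would make at most $\ln|\cH|$ mistakes in expectation. So the factor in Theorem~\ref{thm:lower} is caused by the features being hidden. In the construction, rare informative positive agents are concealed by frequent uninformative ones that give the same responses.

\begin{proof}
\emph{The instance.} Let $q=600m$, $d=n=q^2$, $J=\binom nq$ and $\gamma=1/2$. We take $\rho$ sufficiently large in terms of $n$. For $i\in[n]$, let
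\[h_i=\{(\rho+1)e_i\}\cup\{(\rho+4)e_j:j\ne i\}.\]
For a $q$-element set $I\subset[n]$, let $c_I$ have coordinates $-1$ on $I$ and $2$ elsewhere. There are four kinds of agents.
\begin{itemize}
\item \emph{Guards} are negative. They are the $n+2$ points $0$, $(2\rho/n)(1,\dots,1)$, and $-\sqrt\rho\,e_j$ for $j\in[n]$.
\item \emph{Probes} are negative. Probe $j$ is the point $3e_j$.
\item \emph{Deep agents} are positive. Those of type $I$ are uniform on the ball of radius $1/4$ about $c_I$.
\item \emph{Masks} are positive. They are uniform on the ball of radius $(1+1/n)/4$ about $c_I+6e_j$, for uniformly random $I$ and $j$.
\end{itemize}
Probes, deep agents and masks lie in the ball $B_0$ of radius $n$ about the origin. For $a\in\{1,4\}$, the distance from $x\in B_0$ to $(\rho+a)e_j$ is $\rho+a-x_j+o(1)$ as $\rho\to\infty$. The squared distance from any guard to this point is at least $(\rho+a)^2-4\rho a/n\ge(\rho+1/2)^2$. It follows that $h_i$ fits all guards, all masks, all probes $j\ne i$, and all deep agents whose type omits $i$.

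Put $K=11nJ$, $p=1/(4KJq)$ and $T=4mJq/p$. Then $\log T=\Theta(\log J)=\Theta(m\log m)$. Let $P_0$ produce a uniform guard with probability $1/2$, a deep agent of uniform type with probability $p$, and a uniform probe with probability $p/J$. With the remaining probability, which exceeds $1/4$, it produces a mask. Define $P_i$ in the same way, but with the type uniform among sets omitting $i$ and the probe uniform among $j\ne i$. Then $h_i$ fits every agent from $P_i$. We verify the two conditions of Lemma~\ref{lem:hide}.

\emph{Geometry of guarded regions.} Call $S$ \emph{guarded} if it rejects all guards. Let $z$ be a point of such a set with $\|z\|_2\le\rho+n$. Its distance from each guard exceeds $\rho$. Expanding these inequalities shows that $y=z/\rho$ satisfies
\[\|y\|_2=1+o(1),\qquad\sum_jy_j\le1+o(1),\qquad y_j\ge-o(1)\ \text{ for all }j,\]
uniformly in $S$ and $z$. The only exact solutions are the basis vectors. By compactness, for large $\rho$, each such $z$ has an index $j$ for which
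\begin{equation}\label{eq:door}
\Bigl\|\frac{z-x}{\|z-x\|_2}-e_j\Bigr\|_2\le\frac1{24n}\qquad\text{for all }x\in B_0 .
\end{equation}
Integrating the gradient of $x\mapsto\|x-z\|_2$ along a segment, we see that if $x,x'\in B_0$ and $x'_j\ge x_j+1/2$, then $x'$ is nearer to $z$ than $x$ is.

Suppose a deep agent $x$ of type $I$ is accepted at $z$, and let $j$ be the index of $z$. Since $x_j\le9/4$, probe $j$ is accepted too. Moreover $j\notin I$, since otherwise $x_j\le-3/4$ and the guard $0$ would be accepted.

\emph{Every region makes mistakes.} If $S$ is not guarded, then $\pi(S)\ge1/(2n+4)\ge p$. If $S$ is guarded and accepts at least $q$ probes, then $\pi(S)\ge(p/J)(q/n)$. Otherwise some $I$ contains all accepted probes. Every deep agent of type $I$ is then rejected, and $\pi(S)\ge p/J$. In all cases,
\begin{equation}\label{eq:pi}
\pi(S)\ge\frac p{Jq}=\frac{4m}T=4Kp^2 .
\end{equation}

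\emph{Masks conceal deep agents.} Let $S$ be guarded, and let $F\subseteq S$ be a Borel set. We claim that a deep agent of any type $I$ responds in $F$ with probability at most $K$ times that of a mask.

Let $E$ be the set of points in the ball of radius $1/4$ about $c_I$ that respond in $F$. For $x\in E$, let $v(x)$ be the unit vector from $x$ toward its response, and let $\Phi(x)=x+6v(x)$. Since the guard $0$ is rejected, $\dist(x,S)>\rho-n>6$. So $\Phi(x)$ lies strictly between $x$ and its response, and has the same response. By \eqref{eq:door}, it also lies in one of the balls from which masks are drawn. For $x,x'\in E$, comparing $x'$ with the response of $x$ gives
\[\dist(x',S)\le\dist(x,S)-v(x)^\top(x'-x)+\frac{\|x'-x\|_2^2}{2(\rho-n)} .\]
Adding the same inequality with $x$ and $x'$ exchanged, we obtain
\[(\Phi(x')-\Phi(x))^\top(x'-x)\ge\Bigl(1-\frac6{\rho-n}\Bigr)\|x'-x\|_2^2 .\]
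So $\Phi$ is injective, and the Lipschitz constant of its inverse is at most $1+o(1)$. For large $\rho$, this gives $\vol(E)\le4\vol(\Phi(E))$. On $\Phi(E)$, the density of masks is at least $1/(enJ)$ times the density of deep agents of type $I$ on their ball. Since $4e<11$, the claim follows.

\emph{Observations carry little information.} We use $H_i(S)\le\int(dP_i^S/dP_0^S-1)^2\,dP_0^S$ and split the integral by label. Let $D_i$ be the law of the observation from a deep agent under $P_i$. On positive labels, $P_i^S-P_0^S=p(D_i-D_0)$. At each point, the densities $dD_i/dD_0$, $i\in[n]$, lie in $[0,n/(n-q)]$ and average to $1$. So their variance over $i$ is at most $q/(n-q)\le2/q$. The average contribution of positive labels is therefore at most
\[\frac2q\cdot p\int\psi\,dD_0,\qquad\text{where }\psi:=p\,\frac{dD_0}{dP_0^S}\le1 .\]
If $S$ is not guarded, then $p\int\psi\,dD_0\le p\le\pi(S)$. If $S$ is guarded, then $\psi\le4Kp$ on responses in $S$ by the claim, and responses outside $S$ are mistakes. In that case $p\int\psi\,dD_0\le4Kp^2+\pi(S)\le2\pi(S)$ by \eqref{eq:pi}.

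On negative labels, the same argument applies to the probes, with variance at most $1/(n-1)$. Their average contribution is at most $(p/J)/(n-1)\le2\pi(S)/q$, again by \eqref{eq:pi}. Altogether,
\[\frac1n\sum_{i=1}^nH_i(S)\le\frac{6\pi(S)}q=\frac{\pi(S)}{100m}.\]
Together with \eqref{eq:pi}, this lets us apply Lemma~\ref{lem:hide}.
\end{proof}

\end{document}
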